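# Function Secret Sharing Below the Square Root for Private Empirical Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With function secret sharing, each party in a federated computation sends one key to each of several servers, after which the servers can evaluate the empirical distribution function of the data anywhere on a grid of $N$ points. For two servers, one-way functions give keys of length logarithmic in $N$. For three or more servers, all but one of which may collude, the best keys known from one-way functions have had length about $\sqrt N$ since 2015.

We break this barrier for every constant number of servers. For $m$ servers of which $t$ may collude, any one-way function gives polynomial-time sharing of point and comparison functions with keys of length about $N^{t/(m+t)+\gamma}$, for every $\gamma>0$. With three servers and two collusions the exponent drops from $1/2$ to $2/5+\gamma$. For binary outputs it drops to $\gamma$ if these three servers may use quasi-polynomial time. We apply the first result to differentially private distribution functions.

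## 1 Introduction

Many statistics, among them quantiles and ROC curves, are read off an empirical cumulative distribution function (ECDF). When the data is sensitive and spread over many parties, two things need protection. Differential privacy protects the published curve, and a secure protocol protects the computation leading to it.

Barczewski, Mawass and Ramon [2] treat both. They make an ECDF private with tree-structured noise and compute it with function secret sharing (FSS), so that a party sends one message per server and can then go offline. They also ask for more efficient secure algorithms. Their keys are logarithmic in the grid size $N$, and they note that the underlying scheme of Boyle, Gilboa and Ishai [7] extends to more than two servers.

That extension is expensive. The purpose of adding servers is that a party needs only one of them to be honest, and under this requirement the keys of [7] grow like $\sqrt N$, already for three servers. Later work improved the dependence on the number of servers [19], assumed an honest majority [11, 13], or used stronger assumptions [14, 15, 22]. To our knowledge, the exponent $1/2$ has not been improved from one-way functions for any $m\ge3$ with $m-1$ collusions. A recent comparison is in [14, Table 1].

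We show that this exponent is not optimal. The scheme of [7] arranges the domain in rows. It pays for every row, and for every column through a correction word that all rows share. We let a correction word of length $w$ control a row of about $w^{m/t}$ points, by running an information-theoretic retrieval scheme inside the row. The difficulty is that each server must know its own retrieval query without recognizing the row to which it belongs.

This paper makes the following contributions:

- We construct FSS for point and comparison functions from any one-way function, with key exponent $t/(m+t)+\gamma$. It is perfectly correct, has additive reconstruction and negligible distinguishing advantage, and runs in polynomial time.
- We show that the exponent stays below $1/2$ when evaluating a point function at one point may take only time $N^\gamma$.
- For three servers, two collusions and binary outputs, we reach every positive exponent with quasi-polynomial evaluation time.
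- We obtain a private ECDF protocol that needs one honest server, keeps the order of error of [2], and has uploads polynomially shorter than $\sqrt N$.

Section 2 fixes notation. Section 3 states the main result and its two ingredients, and Section 4 gives the algorithms. Section 5 covers applications, and Section 6 discusses limitations and open questions. All proofs are in Appendix A.

## 2 Preliminaries

We write $[a,b]$ for the integers from $a$ to $b$, and $[b]=[1,b]$. The truth value of $E$ is $\mathbb I[E]$, and $\mathbf 1_\alpha$ is the vector with a one at position $\alpha$ and zeros elsewhere. For an integer $p\ge2$, $\mathbb Z_p$ denotes the integers modulo $p$.

There are $m$ honest-but-curious servers, of which at most $t$ collude. Here $m>t\ge1$ are constants. The security parameter is $\lambda\ge\log_2N$. Hidden constants and the polynomials written $\mathrm{poly}$ may depend on $m$, $t$ and $\gamma$. Two distributions are *indistinguishable* if circuits of size polynomial in $\lambda$ have negligible advantage in telling them apart. In security claims, $N$, $p$ and the number of parties are bounded by an arbitrary polynomial in $\lambda$.

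**Definition 1 (distributed point function [7, 18]).** A $t$-private $m$-server distributed point function (DPF) on a finite set $D$ over $\mathbb Z_p$ consists of two algorithms. On input $\alpha\in D$ and $\beta\in\mathbb Z_p$, the randomized algorithm $\mathsf{Gen}$ returns keys $k_1,\dots,k_m$. The deterministic algorithm $\mathsf{Eval}$ always satisfies
$$\sum_{i=1}^m\mathsf{Eval}(i,k_i,x)=\beta\,\mathbb I[x=\alpha]\qquad\text{for all }x\in D.$$
For every $T\subset[m]$ with $|T|\le t$, the distributions of $(k_i)_{i\in T}$ for any two inputs are indistinguishable.

If $D=[N]$, prefix sums of the outputs are shares of $\beta\,\mathbb I[x\ge\alpha]$. The same keys therefore share comparison functions, at the cost of at most $N$ evaluations.

**Definition 2 (puncturable pseudorandom function).** A function $F:\{0,1\}^\lambda\times\{0,1\}^\kappa\to\mathbb Z_p^w$ is a puncturable pseudorandom function if from a seed $K$ and a point $z$ one can compute a punctured seed $K\{z\}$ with two properties.

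1. The pair $(z,K\{z\})$ suffices to compute $F(K,z')$ for every $z'\ne z$.
2. For fixed $z$ and uniform $K$, the pair $(K\{z\},F(K,z))$ is indistinguishable from $K\{z\}$ together with an independent uniform element of $\mathbb Z_p^w$.

One-way functions yield such an $F$ with punctured seeds of $\kappa\lambda$ bits, for all polynomially bounded $\kappa$, $w$ and $p$ [5, 20, 21]. Each coordinate of $F(K,z)$ can be computed in time $\mathrm{poly}(\lambda,\kappa,\log w,\log p)$, by using leaf $z$ of the tree of [20] as the seed of an ordinary pseudorandom function on $[w]$.

Shorter keys are known in other settings. With an honest majority, one-way functions give $N^{1/4}$ [11]. Three servers that do not collude admit subpolynomial keys with no computational assumption [9], recently reduced to $2^{O((\log\log N)^2)}$ bits [24]. Against a dishonest majority, the decisional Diffie–Hellman assumption gives $N^{1/3}$ with outputs in a cryptographic group [14]. Polylogarithmic keys follow from learning with errors [15] or from new algebraic assumptions [22]. We assume only one-way functions, which are necessary for short keys against a dishonest majority [9, 18].

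## 3 Method

### 3.1 Keys below the square root

**Theorem 1.** *Assume one-way functions exist. Fix $m>t\ge1$ and $\gamma>0$.*

*(a) There is a $t$-private $m$-server DPF on $[N]$ over $\mathbb Z_p$ with keys of*
$$O\big(\lambda\,p^{2m}\,N^{\frac t{m+t}+\gamma}\big)$$
*bits. Key generation takes time $N^{t/(m+t)+\gamma}\,\mathrm{poly}(\lambda,p)$, and evaluation takes time $\mathrm{poly}(\lambda,p,N)$.*

*(b) For some $\delta>0$, there is such a DPF with keys of $O(\lambda p^{2m}N^{1/2-\delta})$ bits whose evaluation takes time $N^\gamma\,\mathrm{poly}(\lambda,p)$, given random access to the key.*

The proof is in Appendix A.3. The table compares the exponents of $N$ obtained from one-way functions, omitting $\gamma$.

| Servers | Colluding | Previously [7, 19] | Theorem 1 |
|---|---|---|---|
| $3$ | $2$ | $1/2$ | $2/5$ |
| $4$ | $2$ | $1/2$ | $1/3$ |
| $4$ | $3$ | $1/2$ | $3/7$ |
| $m\ge3$ | $m-1$ | $1/2$ | $(m-1)/(2m-1)$ |

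### 3.2 Encodings with short queries

The first ingredient is information-theoretic.

**Definition 3 (encoding).** An encoding of a finite set $D$ with query length $\kappa$ and width $w$ consists of public matrices $A_{j,z}\in\mathbb Z^{D\times w}$, for $j\in[m]$ and $z\in\{0,1\}^\kappa$, and a randomized algorithm $\mathsf{Enc}$. On input $\alpha\in D$, this algorithm returns *queries* $q_1,\dots,q_m\in\{0,1\}^\kappa$ and *coefficient vectors* $c_1,\dots,c_m\in\mathbb Z^w$ with
$$\sum_{j=1}^mA_{j,q_j}\,c_j=\mathbf 1_\alpha. \tag{1}$$
For every $T$ with $|T|\le t$, the distribution of $(q_j)_{j\in T}$ must not depend on $\alpha$.

This is a linear private information retrieval scheme, in which $c_j$ describes how the client combines the answers of server $j$. It is not yet a DPF, because the coefficient vectors may reveal $\alpha$.

**Lemma 1.** *Let $\mu=\binom mt$ and fix $b\ge2$. There is a constant $\kappa_0$ such that, for all $C,d\ge1$, the set $[C]\times[b]^d$ has an encoding with*
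$$\kappa=\kappa_0d,\qquad w\le C\mu^db^{td/m}.$$
*The queries can be sampled in time $\mathrm{poly}(d)$, and the coefficient vectors computed in time $w\cdot\mathrm{poly}(d,\log C)$. The nonzero entries in a row of $A_{j,z}$ can be listed in time $\mu^d\,\mathrm{poly}(d,\log C)$.*

The proof is in Appendix A.1. It follows the scheme with logarithmic queries of Beimel, Ishai and Kushilevitz [4], which builds on [1]. We replace their shares over a finite field by bounded integer shares. This makes $\kappa_0$ independent of $p$, which matters in Section 5.

### 3.3 From encodings to keys

The second ingredient is our main construction. It hides the coefficient vectors and enlarges the domain by a factor $R$, at a cost that is additive in $R$ and $w$.

**Theorem 2.** *Let $D$ have a polynomial-time encoding with query length $\kappa$ and width $w$, and let $F$ be as in Definition 2. For every polynomially bounded $R\ge1$, Algorithms 1 and 2 below form a $t$-private $m$-server DPF on $[R]\times D$ over $\mathbb Z_p$. Its keys have*
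$$O\big(p^{2m}\,(\lambda(\kappa+1)R+w)\big)$$
*bits.*

The proof is in Appendix A.2. For the trivial encoding, with $\kappa=0$ and $w=|D|$, balancing $R$ and $w$ gives the familiar $\sqrt N$. With Lemma 1 and a large constant $b$ we have $|D|\approx w^{m/t}$. Taking $R\approx w$ then covers $N\approx w^{1+m/t}$ points, which explains the exponent in Theorem 1. Evaluation visits all $2^\kappa$ possible queries, and this takes polynomial time because $\kappa=O(\log N)$.

Three earlier ideas enter the construction. From [7] we take the correction word shared by all rows, and the rule that a server receives a seed only if its coefficient for that seed is nonzero. Puncturing is a standard way to share a point function whose position one of two parties knows [6]. Expanding a punctured seed over a polynomially larger set, and mapping the result back to the domain, appears in [10]. The new step is to apply the rule of [7] twice, once to the seeds and once to the positions at which they are punctured. One server can then know a position while another holds the seed that masks the value there.

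## 4 Algorithms

### 4.1 Slots and weights

Let the secret point be $(a,\alpha)\in[R]\times D$. We call $a$ the *selected row*. Draw $s_1,\dots,s_m\in\mathbb Z_p^R$ uniformly subject to $\sum_is_i=\mathbf 1_a$, and define
$$U=\Big\{u\in\mathbb Z_p^m:\sum_iu_i=1\Big\},\qquad J=U\times[m].$$
The $mp^{m-1}$ elements of $J$ are called *slots*. The *weight* of server $i$ on slot $(u,j)$ of row $r$ is
$$h_i(r,(u,j))=s_i(r)-u_i+\mathbb I[i=j]\in\mathbb Z_p .$$
Server $i$ can compute all its weights from $s_i$. For every row $r$ and slot $\iota$,
$$\sum_{i=1}^mh_i(r,\iota)=\mathbb I[r=a]. \tag{2}$$
Moreover, $u^*=(s_1(a),\dots,s_m(a))$ belongs to $U$, and
$$h_i(a,(u^*,j))=\mathbb I[i=j]. \tag{3}$$
So in the selected row, only server $j$ has a nonzero weight on slot $(u^*,j)$.

### 4.2 Key generation

We put the real query $q_j$ in slot $(u^*,j)$ of the selected row. All other slots, in all rows, receive decoy queries for a fixed public point $\alpha^\circ\in D$.

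**Algorithm 1.** $\mathsf{Gen}((a,\alpha),\beta)$

1. Draw $s_1,\dots,s_m$ and define $u^*$ as in Section 4.1.
2. Run $\mathsf{Enc}(\alpha)$ to get $(q_j,c_j)_{j\in[m]}$. Set $z_{a,(u^*,j)}=q_j$ for all $j$.
3. For every $(r,u)\in[R]\times U$ other than $(a,u^*)$, let $(z_{r,(u,j)})_{j\in[m]}$ be the queries of an independent run of $\mathsf{Enc}(\alpha^\circ)$.
4. Draw independent uniform seeds $K_{r,\iota,\iota'}$ for all $r\in[R]$ and $\iota,\iota'\in J$.
5. For each slot $\iota=(u,j)$, compute the correction word
$$W_\iota=\mathbb I[u=u^*]\,\beta c_j-\sum_{\iota'\in J}F(K_{a,\iota,\iota'},z_{a,\iota})\ \in\mathbb Z_p^w .$$
6. Let the key $k_i$ consist of:
   - the vector $s_i$ and all correction words;
   - the seed $K_{r,\iota,\iota'}$, whenever $h_i(r,\iota')\ne0$;
   - the position $z_{r,\iota}$ and the punctured seeds $K_{r,\iota,\iota'}\{z_{r,\iota}\}$ for all $\iota'$, whenever $h_i(r,\iota)\ne0$.

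Thus the first slot index of a seed decides who learns the puncturing position, and the second decides who learns the whole seed.

### 4.3 Evaluation

For a row $r$, a slot $\iota$ and $z\in\{0,1\}^\kappa$, define
$$B_{r,\iota}(z)=\begin{cases}W_\iota&\text{if }z=z_{r,\iota},\\[2pt]-\sum_{\iota'\in J}F(K_{r,\iota,\iota'},z)&\text{otherwise.}\end{cases}$$
A server with $h_i(r,\iota)\ne0$ can compute this function from its key.

**Algorithm 2.** $\mathsf{Eval}(i,k_i,(r,x))$

1. For $\iota\in J$ and $z\in\{0,1\}^\kappa$, omitting the terms of weight zero, let
$$Y_{i,r,\iota}(z)=h_i(r,\iota)\,B_{r,\iota}(z)+\sum_{\iota'\in J}h_i(r,\iota')\,F(K_{r,\iota,\iota'},z).$$
2. Return coordinate $x$ of
$$\sum_{(u,j)\in J}\ \sum_{z\in\{0,1\}^\kappa}A_{j,z}\,Y_{i,r,(u,j)}(z)\pmod p .$$

Only those coordinates of $Y_{i,r,(u,j)}(z)$ that meet a nonzero entry in row $x$ of $A_{j,z}$ have to be computed.

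### 4.4 Three servers with more time

With three servers, a position can also be shared by a pair, using a two-server DPF. This gives much shorter keys if we relax the evaluation time.

**Theorem 3.** *Assume one-way functions exist, and fix $\gamma>0$. There is a $2$-private three-server DPF on $[N]$ over $\mathbb Z_2$ with keys of $O(\lambda N^\gamma)$ bits. Key generation takes polynomial time, and evaluation takes time $\mathrm{poly}(\lambda)\exp((\log N)^{O(1)})$.*

The proof is in Appendix A.4. It uses an unbalanced form of the matching-vector constructions of [9, 17], with the polynomials of [3]. The reduction runs in polynomial time, so if the one-way function resists quasi-polynomial adversaries, the DPF does too.

The same argument applies to a recent result. By [24, Theorem 27], for $N$ a power of two there are a prime $p$, depending on $N$, and a three-server DPF over $\mathbb Z_p$ with keys of $\kappa=2^{O((\log\log N)^2)}$ bits, each of which is independent of the point function. Share the indicator of the $i$-th key between the two servers other than $i$. This gives a $2$-private scheme with keys of $O(\lambda\kappa)$ bits, whose evaluation sums over all $2^\kappa$ possible keys.

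## 5 Applications

### 5.1 Private ECDF

As in [2], each of $n\ge2$ parties owns one instance of a dataset $X$, and $\phi$ maps instances to reals. Two datasets are adjacent if they differ in the instance of one party. Let $\tau_1<\dots<\tau_N$ be a public grid with $N\ge2$ and $\phi\le\tau_N$, and let $L=\lceil\log_2N\rceil$. The goal is to publish
$$F_\phi(X,\tau_y)=\frac1n\sum_{x\in X}\mathbb I[\phi(x)\le\tau_y],\qquad y\in[N].$$

Counting needs a modulus larger than $n$, so we use the Chinese remainder theorem, as discussed in [13]. Let $M$ be the smallest product $2\cdot3\cdot5\cdots$ of consecutive primes with $M\ge2n$. By Chebyshev's bound, these primes are $O(\log n)$. The protocol has four steps.

1. A party with instance $x$ finds the least $\alpha$ with $\phi(x)\le\tau_\alpha$. For each prime $p\mid M$, it shares $\mathbf 1_\alpha$ over $\mathbb Z_p$ by Theorem 1(a).
2. Each server evaluates its keys, sums over the parties and takes prefix sums. It now holds an additive share modulo $M$ of the vector of counts $(nF_\phi(X,\tau_y))_{y\in[N]}$.
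3. Each server adds its own tree noise, following [2, 16]. For every dyadic interval $I\subseteq[2^L]$, it draws an independent integer $\eta_I$ with $P(\eta_I=k)\propto e^{-\epsilon|k|/(2L)}$, and adds $\eta_I$ to all coordinates in $I$.
4. The servers securely sum their vectors modulo $M$. For each coordinate they publish $\hat F_\phi(X,\tau_y)=k/n$, where $k\in[0,n]$ is closest to the sum in cyclic distance.

For the secure sum, each server sends uniformly random additive shares of its vector to all servers over private channels. Each server then announces the total of the shares it received.

**Theorem 4.** *Assume one-way functions exist. In this protocol, a party sends each server a single message of $O(\lambda N^{t/(m+t)+\gamma}\log^{2m+1}n)$ bits, and the servers exchange $O(\log n)$ bits per published point. For every $y\in[N]$,*
$$\mathbb E\big[(\hat F_\phi(X,\tau_y)-F_\phi(X,\tau_y))^2\big]\le\frac{32m(L+1)^3}{\epsilon^2n^2}.$$
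*Let $X$ and $X'$ be adjacent, and let $V$ be the joint view of any $t$ servers and of all parties except the one whose instance differs. Then every polynomial-size test $\mathcal D$ satisfies*
$$P(\mathcal D(V(X))=1)\le e^\epsilon P(\mathcal D(V(X'))=1)+\mathrm{negl}(\lambda).$$

The last property is computational differential privacy [23]. The proof is in Appendix A.5.

### 5.2 ROC curves and retrieval

A ROC curve is determined by the cumulative counts of the positive and of the negative instances [2]. Order the $2N$ pairs of a label and a grid point by label first. Both families of counts can then be read off a single ECDF by taking differences, so Theorem 4 applies with $2N$ in place of $N$.

A DPF over $\mathbb Z_2$ also gives private information retrieval with one-bit answers [18]: each server returns the inner product of its share vector with the database. By Theorem 1, one-way functions suffice to do this against $m-1$ colluding servers with queries of $O(\lambda N^{(m-1)/(2m-1)+\gamma})$ bits.

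## 6 Discussion

We showed that $\sqrt N$ is not the limit for multi-server function secret sharing from one-way functions, even when only one server is honest. The gain carries over to private ECDFs without changing the order of their error.

The result is asymptotic, and we make no claim of practical efficiency. The degree of the polynomial bounding the evaluation time grows quickly as $\gamma$ decreases. As in [7], the keys contain a factor exponential in $m$, and large output groups are affordable only when they split into small ones. For $t=m-1$ our exponent approaches $1/2$ as $m$ grows.

The main open question is whether keys of length $N^\gamma$ are possible with polynomial-time evaluation. Theorem 2 offers one route: encodings with logarithmic queries and width $|D|^\theta$ give key exponent $\theta/(1+\theta)$. It would also be useful to handle large prime moduli, and to let the servers detect malformed keys.

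## A Proofs

### A.1 Proof of Lemma 1

We first share a unit vector over the integers, up to hidden signs. The construction iterates the two-server subset scheme of [12].

**Lemma 2.** *For all $b,\mu\ge2$ there are a constant $G$ and a randomized procedure with the following property. Given $y\in[b]$, it returns vectors $v_1,\dots,v_\mu\in[0,G]^b$ and signs $\chi_1,\dots,\chi_\mu\in\{-1,1\}$ with $\sum_k\chi_kv_k=\mathbf 1_y$. The joint distribution of any $\mu-1$ of the vectors does not depend on $y$.*

*Proof.* Let $G_0=1$, $G_k=G_{k-1}(G_{k-1}+1)^b$ and $\Omega_k=[0,G_k]^b$. The sum of any subset of $\Omega_{k-1}$ lies in $\Omega_k$. Put $G=G_{\mu-1}$ and $\omega_0=\mathbf 1_y\in\Omega_0$.

For $k=1,\dots,\mu-1$, draw an independent uniformly random subset $S_k\subseteq\Omega_{k-1}$, and let $S'_k=S_k\triangle\{\omega_{k-1}\}$. Let $v_k$ be the sum of the elements of $S_k$, and $\omega_k$ the sum of the elements of $S'_k$. Finally, let $v_\mu=\omega_{\mu-1}$. We have $\omega_{k-1}=\pm(v_k-\omega_k)$ for every $k<\mu$. Substituting these identities into one another gives the signs.

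The vectors other than $v_\mu$ are functions of $S_1,\dots,S_{\mu-1}$, which do not depend on $y$. Now let $k<\mu$. Conditionally on $S_1,\dots,S_{k-1}$, the set $S'_k$ is uniform. Hence
$$S_1,\dots,S_{k-1},S'_k,S_{k+1},\dots,S_{\mu-1}$$
are independent and uniform for every $y$. They determine all vectors other than $v_k$, through a map that does not involve $y$. ∎

*Proof of Lemma 1.* Let $\mathcal T$ be the family of the $\mu$ subsets of $[m]$ of size $t$. Write points of $[C]\times[b]^d$ as $x=(x_0,x_1,\dots,x_d)$.

*Queries.* For each $l\in[d]$, apply Lemma 2 independently to $\alpha_l$, indexing its output by $\mathcal T$. This gives
$$\mathbf 1_{\alpha_l}=\sum_{T\in\mathcal T}\chi_{l,T}\,v_{l,T}.$$
The query $q_j$ lists, in fixed-length binary notation, all vectors $v_{l,T}$ with $j\notin T$. Its length is $\kappa_0d$ for a constant $\kappa_0$. A coalition of at most $t$ servers is contained in some $T\in\mathcal T$, and so misses $v_{l,T}$ for every $l$. By Lemma 2, the distribution of its queries does not depend on $\alpha$.

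*Assigning terms to servers.* Multiplying out gives
$$\mathbb I[x=\alpha]=\mathbb I[x_0=\alpha_0]\sum_{\pi\in\mathcal T^d}\ \prod_{l=1}^d\chi_{l,\pi_l}\,v_{l,\pi_l}(x_l). \tag{4}$$
For each $\pi$, the numbers $|\{l:j\in\pi_l\}|$ sum to $td$ over $j\in[m]$. Let $j(\pi)$ be the first server for which this number is at most $td/m$, and let $H(\pi)=\{l:j(\pi)\in\pi_l\}$. The query $q_{j(\pi)}$ contains $v_{l,\pi_l}$ for every $l\notin H(\pi)$.

*Coefficients and matrices.* Index the $w$ coordinates by triples $(\pi,y_0,y)$ with $\pi\in\mathcal T^d$, $y_0\in[C]$ and $y\in[b]^{H(\pi)}$. There are at most $C\mu^db^{td/m}$ triples. If $j\ne j(\pi)$, the corresponding entry of $c_j$ and column of $A_{j,z}$ are zero. If $j=j(\pi)$, set
$$c_j(\pi,y_0,y)=\mathbb I[y_0=\alpha_0]\ \prod_{l=1}^d\chi_{l,\pi_l}\prod_{l\in H(\pi)}v_{l,\pi_l}(y_l),$$
$$A_{j,z}\big(x,(\pi,y_0,y)\big)=\mathbb I[y_0=x_0]\ \mathbb I[y=x_{H(\pi)}]\prod_{l\notin H(\pi)}v^z_{l,\pi_l}(x_l).$$
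Here $v^z_{l,T}$ is the vector obtained by reading $z$ as a query of server $j$.

Coordinate $x$ of $A_{j,q_j}c_j$ is the sum of the terms of (4) with $j(\pi)=j$. Summing over $j$ proves (1). A row of $A_{j,z}$ has at most one nonzero entry for each $\pi$, and all entries and coefficients are products of $O(d)$ bounded integers. The time bounds follow. ∎

### A.2 Proof of Theorem 2

*Correctness.* By step 6 of Algorithm 1, server $i$ can compute every term of $Y_{i,r,\iota}(z)$ that has nonzero weight. By (2),
$$\sum_{i=1}^mY_{i,r,\iota}(z)=\mathbb I[r=a]\Big(B_{r,\iota}(z)+\sum_{\iota'\in J}F(K_{r,\iota,\iota'},z)\Big).$$
The expression in parentheses vanishes if $z\ne z_{r,\iota}$. If $r=a$, $\iota=(u,j)$ and $z=z_{a,\iota}$, it equals $\mathbb I[u=u^*]\beta c_j$ by the choice of $W_\iota$. Since $z_{a,(u^*,j)}=q_j$, we get
$$\sum_{i=1}^mY_{i,r,(u,j)}(z)=\mathbb I[r=a]\ \mathbb I[u=u^*]\ \mathbb I[z=q_j]\ \beta c_j .$$
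The outputs of the servers therefore sum to coordinate $x$ of $\mathbb I[r=a]\,\beta\sum_jA_{j,q_j}c_j$. By (1), this is $\beta\,\mathbb I[(r,x)=(a,\alpha)]$.

*Key length.* A key contains $R+|J|w$ elements of $\mathbb Z_p$ and at most $R|J|$ positions. It also contains at most $R|J|^2$ seeds and at most $R|J|^2$ punctured seeds. Since $|J|=mp^{m-1}$, the stated bound follows.

*Privacy.* Fix an input $((a,\alpha),\beta)$, a coalition $T$ with $|T|\le t$, and a server $i_0\notin T$. We change the generation of $(k_i)_{i\in T}$ in two steps, and then show that the result does not depend on the input.

*Step 1: the correction words become uniform.* Condition on $s_1,\dots,s_m$ and on all runs of $\mathsf{Enc}$. These are independent of the seeds. Let $\iota_0=(u^*,i_0)$. By (3), $h_i(a,\iota_0)=0$ for all $i\in T$, so the coalition receives none of the $|J|$ seeds $K_{a,\iota,\iota_0}$, $\iota\in J$. Such a seed can affect the coalition's keys in only two ways:

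- through the punctured seed $K_{a,\iota,\iota_0}\{z_{a,\iota}\}$;
- through the summand $F(K_{a,\iota,\iota_0},z_{a,\iota})$ of $W_\iota$.

Replace these $|J|$ summands, one at a time, by independent uniform vectors. Each replacement is indistinguishable by Definition 2, since the reduction can draw all other seeds itself. The total advantage is at most $|J|$ times a negligible quantity.

Afterwards each $W_\iota$ has its own uniform summand, which occurs nowhere else. The correction words are thus uniform, and jointly independent of the vectors $s_i$, the seeds and all runs of $\mathsf{Enc}$. We may sample them directly, without using $\beta$ or the $c_j$.

*Step 2: the real queries become decoys.* Now condition only on $s_1,\dots,s_m$. By (3), the position $z_{a,(u^*,j)}=q_j$ and the seeds punctured at it are given to server $j$ alone. The coalition's keys therefore depend on the run of $\mathsf{Enc}(\alpha)$ only through $(q_j)_{j\in T}$. By Definition 3, replacing this run by a run of $\mathsf{Enc}(\alpha^\circ)$ leaves their distribution unchanged.

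*The resulting distribution.* Every pair $(r,u)$ now carries the queries of an independent run of $\mathsf{Enc}(\alpha^\circ)$. All seeds and correction words are uniform and independent. The distribution of this material is the same for every input and every value of $s_1,\dots,s_m$. Step 6 of Algorithm 1 forms $k_i$ from this material and $s_i$ alone. Finally, $(s_i)_{i\in T}$ is uniform because $|T|<m$.

So for every input, the coalition's keys are indistinguishable from one and the same distribution. ∎

### A.3 Proof of Theorem 1

We prove a trade-off that contains both parts. Fix constants $\gamma'>0$ and $0<\sigma\le m/(m+t)$, and put
$$\theta=\frac12-\frac{\sigma(m-t)}{2m}.$$
Choose an integer $b\ge2$ with $\mu\le b^{\gamma'}$, and let
$$d=\lceil\sigma\log_bN\rceil,\qquad R=\lceil N^\theta\rceil,\qquad C=\lceil N^{\theta-\sigma t/m}\rceil .$$
The exponent in $C$ equals $\frac12-\frac{\sigma(m+t)}{2m}$, which is nonnegative, so $C=O(N^{\theta-\sigma t/m})$. Also
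$$R\,C\,b^d\ge N^{2\theta+\sigma-\sigma t/m}=N.$$
We can therefore embed $[N]$ in $[R]\times[C]\times[b]^d$ and apply Theorem 2 to the encoding of Lemma 1.

Since $b^d\le bN^\sigma$, we have $\mu^d=O(N^{\gamma'\sigma})$ and $b^{td/m}=O(N^{\sigma t/m})$. Hence
$$w=O(N^{\theta+\gamma'\sigma}),\qquad(\kappa+1)R=O(N^\theta\log N)=O(N^{\theta+\gamma'\sigma}).$$
The keys thus have $O(\lambda p^{2m}N^{\theta+\gamma'\sigma})$ bits.

Algorithm 1 needs the coefficient vectors of only one run of $\mathsf{Enc}$, so it takes time $(R+w)\,\mathrm{poly}(\lambda,p)$. Algorithm 2 takes time $2^\kappa\mu^d\,\mathrm{poly}(\lambda,p)$. This is $N^{\Gamma\sigma}\,\mathrm{poly}(\lambda,p)$, where
$$\Gamma=\frac{\kappa_0+\log_2\mu}{\log_2b}$$
depends on $m$, $t$ and $\gamma'$, but not on $\sigma$.

For (a), take $\gamma'=\gamma$ and $\sigma=m/(m+t)$, so that $\theta=t/(m+t)$.

For (b), take $\gamma'=1/(4m)$ and $\sigma=\min\{\gamma/\Gamma,\ m/(m+t)\}$. Since $m-t\ge1$, we get $\theta+\gamma'\sigma\le\frac12-\frac\sigma{4m}$, so $\delta=\sigma/(4m)$ works. ∎

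### A.4 Proof of Theorem 3

We use the two-server DPF of [8]. From any one-way function, it shares point functions from $\{0,1\}^\kappa$ to $\mathbb Z_2^w$ with perfect correctness and privacy against one server. Its keys have $O(\lambda\kappa+w)$ bits, and its algorithms take time $\mathrm{poly}(\lambda,\kappa,w)$.

*Two polynomials.* Embed $[N]$ in $\{0,1\}^L$ with $L=\lceil\log_2N\rceil$, and let $k(x)$ be the Hamming distance from $x$ to $\alpha$. If $Q$ is a power of a prime $\ell$, then for all $k\ge0$,
$$\sum_{j<Q}(-1)^j\binom kj\equiv\mathbb I[Q\mid k]\pmod\ell . \tag{5}$$
Indeed, by Lucas' theorem the left side modulo $\ell$ depends only on $k\bmod Q$, and for $0\le k<Q$ it equals $\mathbb I[k=0]$. Moreover, $\binom{k(x)}j$ is the $j$-th elementary symmetric polynomial in the bits $x_l\oplus\alpha_l$. It is therefore a multilinear integer polynomial in $x$ of degree at most $j$.

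Let $Q_3\ge9$ be a constant power of three such that the binary entropy of $2/Q_3$ is at most $\gamma$. Let $Q_2$ be the least power of two with $Q_2Q_3>L$, so that $Q_2-1\le2L/Q_3$. Define two spaces of multilinear polynomials in $x$:

- $\mathcal Z$ consists of those over $\mathbb F_3$ of degree less than $Q_3$. Its dimension is at most $(L+1)^{Q_3}$.
- $\mathcal C$ consists of those over $\mathbb F_4$ of degree less than $Q_2$. Its dimension is at most $2^{\gamma L}=O(N^\gamma)$.

By (5), $f(x)=\mathbb I[Q_2\mid k(x)]$ lies in $\mathcal C$, and $g(x)=1-\mathbb I[Q_3\mid k(x)]$ lies in $\mathcal Z$. Since $k(x)<Q_2Q_3$,
$$f(x)\,\mathbb I[g(x)=0]=\mathbb I[x=\alpha].$$

*Three pieces.* Let $\zeta\in\mathbb F_4$ have order three. Draw $z\in\mathcal Z$ and $\rho\in\mathcal C$ independently and uniformly. For $i\in\{0,1,2\}$, put
$$z_i=z+ig,\qquad c_i=\beta\zeta^{-z(\alpha)}f+\zeta^i\rho .$$
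Each pair $(z_i,c_i)$ is uniform on $\mathcal Z\times\mathcal C$. Since $g(x)\in\{0,1\}$, in $\mathbb F_4$ we have
$$\sum_{i=0}^2\zeta^{ig(x)}=\mathbb I[g(x)=0],\qquad\sum_{i=0}^2\zeta^{i(g(x)+1)}=0.$$
Consequently,
$$\sum_{i=0}^2c_i(x)\,\zeta^{z_i(x)}=\beta\,\zeta^{z(x)-z(\alpha)}f(x)\,\mathbb I[g(x)=0]=\beta\,\mathbb I[x=\alpha]. \tag{6}$$

*Keys and evaluation.* Number the servers $0,1,2$. For each $i$, use [8] to share the point function $\mathcal Z\to\mathcal C$ with value $c_i$ at $z_i$ between the two servers other than $i$.

Each server thus holds two share functions $E,E':\mathcal Z\to\mathcal C$. On input $x$, it computes
$$\sum_{z'\in\mathcal Z}\big(E(z')+E'(z')\big)(x)\ \zeta^{z'(x)}.$$
It then applies a fixed $\mathbb F_2$-linear map $\mathbb F_4\to\mathbb F_2$ that sends $1$ to $1$. Correctness follows from (6). The keys have $O(\lambda L^{Q_3}+N^\gamma)=O(\lambda N^\gamma)$ bits, and evaluation takes time $|\mathcal Z|\,\mathrm{poly}(\lambda,N)$.

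*Privacy.* The two servers other than $i$ hold both keys of piece $i$, and one key of each other piece. Conditionally on $z$ and $\rho$, those two single keys are indistinguishable from keys for a fixed point function. After this replacement, the view depends on the input only through $(z_i,c_i)$, which is uniform. ∎

### A.5 Proof of Theorem 4

*Communication.* The primes dividing $M$ are $O(\log n)$, so $\sum_{p\mid M}p^{2m}=O(\log^{2m+1}n)$. Theorem 1(a) gives the bound on the uploads. The secure sum exchanges $O(m^2)$ elements of $\mathbb Z_M$ per point, and $\log M=O(\log n)$.

*Error.* An integer variable with $P(k)\propto e^{-|k|/\nu}$ has mean zero and variance $1/(2\sinh^2(1/(2\nu)))\le2\nu^2$. The total noise $Z$ at a grid point is a sum of $m(L+1)$ independent such variables with $\nu=2L/\epsilon$. Hence $\mathbb EZ^2\le8m(L+1)^3/\epsilon^2$.

By the triangle inequality, the decoded count is within cyclic distance $2|Z|$ of the true count. Both lie in $[0,n]$ and $M\ge2n$, so their cyclic distance equals their ordinary distance. Squaring and dividing by $n^2$ gives the error bound.

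*Privacy.* Fix a server outside the coalition. Let $Y(X)$ be the vector of true counts plus the noise of this server. The counts of $X$ and $X'$ differ by plus or minus the indicator of an interval, which is a disjoint union of at most $2L$ dyadic intervals. Shifting the corresponding noise variables by one compensates for the difference, and changes their joint probability by a factor of at most $e^\epsilon$. So $Y$ is $\epsilon$-differentially private.

Let $k(X)$ denote the keys that the coalition receives from the party whose instance differs. They are independent of $Y(X)$. In the secure sum, the coalition's view can be sampled from its own vectors and the overall total. That total is $Y(X)$ plus the noise of the other servers, modulo $M$. Thus $V(X)$ is distributed as $\Psi(k(X),Y(X))$, for a randomized map $\Psi$ that is the same for $X$ and $X'$. Once the noise is fixed and reduced modulo $M$, this map is computed by a polynomial-size circuit.

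We apply Theorem 1 to each prime $p\mid M$, and then the privacy of $Y$:
$$\begin{aligned}P\big(\mathcal D(\Psi(k(X),Y(X)))=1\big)&\le P\big(\mathcal D(\Psi(k(X'),Y(X)))=1\big)+\mathrm{negl}(\lambda)\\&\le e^\epsilon P\big(\mathcal D(\Psi(k(X'),Y(X')))=1\big)+\mathrm{negl}(\lambda).\end{aligned}$$
This is the claimed guarantee. ∎
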